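# The oracle complexity of KM-stationarity for pessimistic semivectorial bilevel programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

First-order optimality conditions for pessimistic semivectorial bilevel programs involve convex combinations, sometimes nested, of gradients taken at several responses of the follower. We ask how many oracle calls are needed to satisfy such KM-type conditions within $\varepsilon$ when the numbers of variables and objectives are unrestricted. For bounded smooth data and an unconstrained lower level with strongly convex objectives, the answer lies between $\exp(c\varepsilon^{-2})$ and $\exp(C\varepsilon^{-2}\log(1/\varepsilon))$. The upper bound comes from a deterministic algorithm, and the lower bound holds for randomized ones. Bounds of the same form hold for smooth minimax problems with any fixed number $k\ge2$ of alternating levels over a product of bounded convex sets in Euclidean spaces, with no convexity or concavity of the objective. As an application, we obtain a dimension-free algorithm for an approximate form of the doubly nested conditions of Liu, Wan, Chen and Wang when the lower level is smooth and convex and its feasible set is fixed and compact.

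**MSC:** 90C26; 90C29; 90C47; 90C60

**Keywords:** semivectorial bilevel programming; pessimistic formulation; KM-stationarity; nested minimax problem; oracle complexity

## 1 Introduction

In a semivectorial bilevel program, a model due to Bonnel and Morgan [1], the follower has several objectives and may answer the leader with any weakly efficient point. A leader who guards against the worst answer solves

$$\min_{x\in X}\ \max_{z\in\Psi_{\rm wef}(x)}F(x,z),\tag{1.1}$$

where $X\subset R^n$ and $\Psi_{\rm wef}(x)$ is the set of weakly efficient solutions of

$$R^l_+-\min_{z\in Z}\ f(x,z)=\big(f_1(x,z),\dots,f_l(x,z)\big),\qquad Z\subset R^m.\tag{1.2}$$

In [2], Liu, Wan, Chen and Wang derived necessary optimality conditions for (1.1), following work on the optimistic problem [3] and on the scalar pessimistic problem [4]. Their *KM-stationarity conditions* require a convex combination of leader gradients, taken over several responses, to be stationary. Each response satisfies a first-order condition of its own, which involves a second convex combination. They left the design of algorithms open. We study whether conditions of this kind can be satisfied at a cost independent of the dimensions, and what that cost is.

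Except in Section 5, problem (1.1) is considered under the following hypotheses. Here $B$ is the closed unit ball of $R^m$ and $L\ge2$ is fixed.

**Hypothesis 1** The set $X$ is nonempty, compact and convex, with diameter at most 1, and $Z=R^m$. Each $f_j$ is $C^2$, each $f_j(x,\cdot)$ is 1-strongly convex, and $\Psi_{\rm wef}(x)\subset B$ for $x\in X$.

**Hypothesis 2** The function $F$ is $C^1$. On $X\times B$, the maps $\nabla F$, $\nabla f_j$ and $\nabla^2f_j$ have norm at most $L$, and $\nabla F$ and $\nabla^2f_j$ are $L$-Lipschitz.

Several methods for pessimistic problems have appeared since [2]. In [5], Giovannelli, Kent and Vicente developed a gradient approach to (1.1) that relies on solving the inner maximization problem. For a scalar lower level, Benchouk *et al.* [6] proved convergence of relaxation methods. Yang, Jiang and Yue [7] bounded the number of outer iterations of a penalty method whose subproblems are solved to global accuracy. These results do not bound the total work for (1.1), whose inner maximization is nonconcave even under Hypotheses 1 and 2.

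The closest complexity results concern nonconvex-nonconcave minimax problems. In [8], Daskalakis, Skoulakis and Zampetakis proved that a single stationary pair is hard to find under coupled constraints. For product constraints, Bernasconi and Castiglioni [9] proved PPAD-hardness. Bernasconi *et al.* [10] then showed that $2^{d^{\Omega(1)}}$ queries are needed on $d$-dimensional cubes at accuracy $1/\mathrm{poly}(d)$. A KM-type condition is weaker than stationarity of a single pair, so these bounds do not apply to it. Mangoubi and Vishnoi [11] obtained polynomial bounds for a different notion, in which the maximizing player is restricted to greedy paths.

Our main results are the following.

1. For smooth nested minimax problems with $k$ levels over a product of convex sets, normalized as in Definition 2.1, the KM-type conditions can be satisfied within $\varepsilon$ using $\exp(O(k^4\varepsilon^{-2}\log(k/\varepsilon)))$ gradient calls in every dimension (Theorem 4.1).
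2. Already for $k=2$, every randomized algorithm needs $\exp(\Omega(\varepsilon^{-2}))$ calls, in dimension $O(\varepsilon^{-6})$ (Theorem 4.2).
3. Both bounds, with $k=2$, hold for (1.1) under Hypotheses 1 and 2 when $n$, $m$ and $l$ are unrestricted (Theorem 4.3).

With one level, $O(\varepsilon^{-2})$ calls suffice. The second level therefore makes the cost exponential, and further levels leave the power of $1/\varepsilon$ in the exponent unchanged.

Some ingredients of the proofs are borrowed. Directions are chosen by online gradient steps [12], as in [13], and two inequalities are enforced at once in the manner of Blackwell [14]. The lexicographic termination argument resembles witnessing arguments in bounded arithmetic [15]. The lower bound hides a chain of coordinates behind random vectors, as in [16], and its reuse of space recalls Bennett's pebbling strategy [17]. To our knowledge, the elimination of levels in Lemma 4.1 and the flow construction of Section 4.2 are new.

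Section 2 contains definitions and tools. Section 3 reformulates (1.1) as a smooth minimax problem, and Section 4 proves the bounds. Section 5 treats lower levels that are not strongly convex.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\Delta=\{y\in R^l_+ : \sum_jy_j=1\}$.

### 2.1 Nested minimax problems and KM certificates

**Definition 2.1** A *normalized $k$-level problem* has the form

$$\mathop{\rm opt}_{x_1\in X_1}\ \cdots\ \mathop{\rm opt}_{x_k\in X_k}\ H(x_1,\dots,x_k),\tag{2.1}$$

where each 'opt' is min or max and the following conditions hold.

- Each $X_i$ is a nonempty compact convex set of diameter at most 1 in a finite-dimensional normed space. The first $k-1$ norms are Euclidean, and the last is arbitrary.
- The function $H$ is $C^1$ near $\prod_iX_i$. On this product, $\nabla H$ is bounded by 1 and is 1-Lipschitz. Points are measured by the sum of the block norms, and gradients by the dual norm.

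For $x\in X_i$ and a dual vector $g$, put

$$\operatorname{gap}_i(x,g)=\begin{cases}\max_{u\in X_i}\langle g,x-u\rangle&\text{if level $i$ minimizes},\\ \max_{u\in X_i}\langle g,u-x\rangle&\text{if level $i$ maximizes}.\end{cases}$$

The gap is nonnegative and 1-Lipschitz in $g$.

**Definition 2.2** A *scenario tree* is a finite rooted tree whose nodes at level $i$ are labelled by points of $X_i$. The children of such a node lie at level $i+1$ and carry positive weights with sum 1. All leaves lie at level $k$.

Suppose that the root lies at level 1, so that each branch specifies a point of $\prod_iX_i$. The *gap of a node* at level $i$ with label $x$ is $\operatorname{gap}_i(x,g)$, where $g$ is the conditional average of $\nabla_{x_i}H$ over the branches through that node. The tree is an *$\varepsilon$-KM certificate* if every node has gap at most $\varepsilon$.

For $\min_x\max_yH(x,y)$, a certificate consists of a point $x$, scenarios $y_t$ and weights $\nu_t$ with

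$$\operatorname{gap}_1\Big(x,\sum_t\nu_t\nabla_xH(x,y_t)\Big)\le\varepsilon,\qquad \operatorname{gap}_2\big(y_t,\nabla_yH(x,y_t)\big)\le\varepsilon\quad\text{for all }t.\tag{2.2}$$

The calculus used in [2, 4] shows that these conditions are necessary.

**Proposition 2.1** *Every local solution $x_1$ of* (2.1) *is the root label of a $0$-KM certificate.*

*Proof* Let $\varphi_k=H$, and obtain $\varphi_{i-1}$ by optimizing $\varphi_i$ over $X_i$. These functions are locally Lipschitz. Write $\partial$ for the Clarke subdifferential. We use the marginal function rule and the sum rule [18, Theorem 10.13 and Corollary 10.9], together with $\partial(-\varphi)=-\partial\varphi$. They show that each element of $\partial\varphi_{i-1}(u)$ is a finite convex combination of vectors $\xi$ for which there are $x\in X_i$ and $\eta$ with

$$(\xi,\eta)\in\partial\varphi_i(u,x),\qquad \operatorname{gap}_i(x,\eta)=0.$$

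At a local solution, some element of $\partial\varphi_1(x_1)$ has gap zero. Expanding it level by level gives the tree. □

An algorithm knows the sets $X_i$ and accesses $H$ through an oracle that returns $H$ and $\nabla H$ at a feasible point. Only oracle calls are counted. For (1.1), the oracle returns $F$, $\nabla F$, and all the $f_j$ with their first two derivatives, at a point of $X\times B$.

### 2.2 Standard tools

**Lemma 2.1** ([12]) *Let $\Omega$ be a compact convex set of Euclidean diameter at most 2, and let $|\ell_1|,\dots,|\ell_M|\le2$. Let $\omega_1\in\Omega$, and let $\omega_{j+1}$ be the projection of $\omega_j+\ell_j/\sqrt M$ onto $\Omega$. Then*

$$\max_{\omega\in\Omega}\frac1M\sum_j\langle\ell_j,\omega\rangle\le\frac1M\sum_j\langle\ell_j,\omega_j\rangle+\frac4{\sqrt M}.$$

**Lemma 2.2** ([19, Lemma 2.2]) *If $u$ is uniform on the unit sphere of $R^m$, $|x|\le1$ and $t>0$, then $\Pr(|\langle u,x\rangle|\ge t)\le2e^{-mt^2/2}$.*

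We also use the following fact [18, Theorem 2.26]. For a proper closed convex function $\psi$, the Moreau envelope $\min_u\{\psi(u)+\frac K2|x-u|^2\}$ has gradient $K(x-u)$, where $u$ is the minimizer. This gradient is $K$-Lipschitz.

## 3 Minimax reformulation of the pessimistic semivectorial problem

For $y\in\Delta$, put $f_y=\sum_jy_jf_j$ and let $z(x,y)$ minimize $f_y(x,\cdot)$. For convex objectives, the weakly efficient points are exactly the minimizers of such weighted sums [2, Theorem 3.1]. Hence (1.1) becomes

$$\min_{x\in X}\max_{y\in\Delta}H(x,y),\qquad H(x,y)=F\big(x,z(x,y)\big).\tag{3.1}$$

Implicit differentiation gives

$$\nabla_xH=\nabla_xF+\nabla^2_{xz}f_y\,p,\qquad \frac{\partial H}{\partial y_j}=\langle\nabla_zf_j,p\rangle,\qquad p=-\big(\nabla^2_{zz}f_y\big)^{-1}\nabla_zF,\tag{3.2}$$

evaluated at $(x,z(x,y))$. Since $\sum_jy_j\,\partial H/\partial y_j=0$, the conditions (2.2) read

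$$\begin{cases}\nabla_zf_{y_t}(x,z_t)=0,\qquad \nabla_zF(x,z_t)+\nabla^2_{zz}f_{y_t}(x,z_t)p_t=0&\forall t,\\[2pt] \langle\nabla_zf_j(x,z_t),p_t\rangle\le\varepsilon&\forall t,j,\\[2pt] \big\langle\sum_t\nu_t\big(\nabla_xF(x,z_t)+\nabla^2_{xz}f_{y_t}(x,z_t)p_t\big),\,x-x'\big\rangle\le\varepsilon&\forall x'\in X.\end{cases}\tag{3.3}$$

To *solve* (3.3) means to output $x\in X$, points $y_t\in\Delta$ and positive weights $\nu_t$ with sum 1. The first line then determines $z_t$ and $p_t$.

**Remark 3.1** In [2], all responses share one weight vector. Here each scenario has its own, because worst-case responses can arise from different weights. For example, take $F=(x-z)^2$ and $f=((z-1)^2,(z+1)^2)$. At the solution $x=0$, the worst responses are $z=\pm1$, and neither alone makes $\nabla_xF$ vanish.

**Proposition 3.1** *Assume Hypotheses 1 and 2, and give $\Delta$ the norm $\frac12\|\cdot\|_1$. There is a constant $C_L$, depending only on $L$, such that* (3.1) *with objective $H/C_L$ is a normalized two-level problem. For $0<\delta\le1$, the gradient $\nabla H$ can be computed within $\delta$ using at most $C_L\log(2/\delta)$ oracle calls.*

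*Proof* The gradient of $f_{y'}(x',\cdot)$ at $z(x,y)$ has norm at most $L(|x-x'|+\|y-y'\|_1)$. By strong convexity, this quantity also bounds $|z(x,y)-z(x',y')|$.

Regard the expressions in (3.2) as functions of independent variables $(x,y,z)\in X\times\Delta\times B$. They are built from $\nabla F$, a single $\nabla_zf_j$, convex combinations of the $\nabla^2f_j$, and the inverse of a matrix $\succeq I$. They are therefore bounded and Lipschitz, with constants depending only on $L$. The dual norm on the $y$-block is $2\|\cdot\|_\infty$, so the first assertion follows.

Projected gradient descent on $B$ converges to $z(x,y)$ linearly, at a rate depending only on $L$. Substituting its output into (3.2) proves the second assertion. □

## 4 Main results

### 4.1 A dimension-free algorithm for any number of levels

**Theorem 4.1** *Let $k\ge2$ and $0<\varepsilon\le1$. A deterministic algorithm finds an $\varepsilon$-KM certificate for every normalized $k$-level problem using at most*

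$$\exp\big(Ck^4\varepsilon^{-2}\log(k/\varepsilon)\big)$$

*oracle calls, where $C$ is an absolute constant. It uses only gradients, and these may have errors of norm at most $\varepsilon/8$.*

A bounded function cannot increase at a fixed rate along the whole of a long path. We show that this property survives when the levels are replaced, one at a time, by averages over stationary scenarios. Put

$$h=\frac{\varepsilon}{4k},\qquad T=\Big\lceil\frac{16k^2}{\varepsilon^2}\Big\rceil,\qquad M=\Big\lceil\frac{1024k^2}{\varepsilon^2}\Big\rceil,\qquad \varepsilon_i=\frac\varepsilon2+(k-1-i)\frac{\varepsilon}{8k}.$$

For $1\le i\le k-1$, an *$i$-path* is a continuous map $\gamma:[0,Th]\to X_1\times\dots\times X_i$ with a subdivision into at most $1+i(T+1)\le2kT$ intervals, called *pieces*. Each piece has length at most $h$, and on it $\gamma$ is affine with speed at most 1. The *$0$-path* is the constant map into the zero space, with the single piece $[0,Th]$. We write $\gamma'_J$ for the velocity on a piece $J$.

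A *report* for an $i$-path $\gamma$ consists of a piece $J$ and a scenario tree with root at level $i+1$. Each leaf records a query point and the gradient returned there. We require three properties.

- **(a)** The first $i$ blocks of each recorded point lie in $\gamma(J)$. Each later block is within $h$ of the corresponding label on the branch.
- **(b)** When averages are formed from the recorded gradients, every node has gap at most $\varepsilon_i$.
- **(c)** The average $g$ of all recorded gradients satisfies $\langle(g_1,\dots,g_i),\gamma'_J\rangle\le\varepsilon_i$.

**Lemma 4.1** *For $0\le i\le k-1$, a report for any $i$-path can be computed with at most $2kT(16\varepsilon^{-2}+1)M^{2kT(k-1-i)}$ oracle calls.*

*Proof* We use downward induction on $i$, for all patterns of min and max simultaneously. Replacing $H$ by $-H$, exchanging min and max, and reversing the path turns reports into reports. We may therefore assume that the level being eliminated maximizes.

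*The case $i=k-1$.* Visit the pieces of $\gamma$ in order, carrying a point $y\in X_k$. At the left endpoint $t$ of a piece, query the gradient $g$ at $(\gamma(t),y)$. While $\operatorname{gap}_k(y,g_k)>\varepsilon/2$, replace $y$ by $y+\frac\varepsilon4(u-y)$, where $u$ attains the gap, and query again. Each replacement raises $H$ by at least

$$\frac\varepsilon4\Big(\frac\varepsilon2-\frac\varepsilon8\Big)-\frac12\Big(\frac\varepsilon4\Big)^2=\frac{\varepsilon^2}{16}.$$

Thus a piece needs at most $16\varepsilon^{-2}+1$ calls.

Let $b_J$ be the inner product of $\gamma'_J$ with the first $k-1$ blocks of the last gradient obtained for $J$. Moving along $J$ with $y$ fixed changes $H$ by at least $|J|(b_J-\varepsilon/8-h/2)$, where $|J|$ is the length of $J$. The total change of $H$ is at most $k$. Hence some piece has

$$b_J\le\frac{k}{Th}+\frac\varepsilon8+\frac h2\le\frac\varepsilon2.$$

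This piece and its last query form a report with a single leaf.

*From $i$ to $i-1$.* Let $\gamma$ be an $(i-1)$-path. We build an $i$-path $\Gamma$ piece by piece. Its first $i-1$ blocks follow $\gamma$ at a variable speed, and its last block starts at a fixed point of $X_i$.

Suppose that the first $j-1$ pieces of $\Gamma$ have reached $(\gamma(t_j),y_j)$. Let $J_j$ be the piece of $\gamma$ that continues from $t_j$. The next piece is specified by an *action*

$$\omega_j=(b,w)\in\Omega_j=\operatorname{co}\big(\{(1,0)\}\cup(\{0\}\times(X_i-y_j))\big).$$

It has velocity $(b\gamma'_{J_j},w)$. It ends as soon as it has lasted for time $h$, the parameter of $\gamma$ reaches the end of $J_j$, or the total time reaches $Th$.

The speed is at most $b+(1-b)=1$, and the last block stays in $X_i$. Since $b\le1$, the path $\gamma$ is not exhausted before time $Th$. At most $T$ pieces end for the first reason. At most one for each piece of $\gamma$ ends for the second, and one ends for the third. So $\Gamma$ is an $i$-path for every choice of actions.

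Give each index $j\le2kT$ the action $(1,0)$ and an empty list. Repeat the following round.

1. Build $\Gamma$ and compute a report for it. Let $j$ be the index of the reported piece. Let $(\xi,\eta)$ be the first $i$ blocks of the average recorded gradient, with $\eta$ the $i$th block.
2. Append the reported tree to list $j$. Update $\omega_j$ as in Lemma 2.1, using $\ell=(\langle\xi,\gamma'_{J_j}\rangle,\eta)$.
3. Empty all lists with index greater than $j$, and reset their actions to $(1,0)$.

Stop when some list contains $M$ trees. The vector of list lengths increases lexicographically in each round, so there are at most $M^{2kT}$ rounds.

Suppose that list $j$ is full. While its present entries were collected, no action with a smaller index changed. Hence $y_j$, $J_j$ and $\Omega_j$ stayed fixed. The set $\Omega_j$ has diameter at most 2, and each vector $\ell$ has norm at most 2. Property (c) gives $\langle\ell,\omega_j\rangle\le\varepsilon_i$ for the action used in each of these rounds. If $(\bar\xi,\bar\eta)$ is the average over the list, Lemma 2.1 yields

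$$\max\big\{\langle\bar\xi,\gamma'_{J_j}\rangle,\ \operatorname{gap}_i(y_j,\bar\eta)\big\}\le\varepsilon_i+\frac4{\sqrt M}\le\varepsilon_{i-1}.\tag{4.1}$$

Join the $M$ trees, with equal weights, under a new root labelled $y_j$. Return this tree and the piece $J_j$. Inequality (4.1) gives (b) at the new root, and it gives (c). The first $i$ blocks of each recorded point lie on the $j$th piece of one of the paths $\Gamma$, which gives (a). □

*Proof of Theorem 4.1* Compute a report for the $0$-path. Its tree has its root at level 1, and its recorded gaps are at most $\varepsilon_0\le5\varepsilon/8$. By (a), each recorded gradient differs from the true gradient at the labels of its branch by at most $\varepsilon/8+kh=3\varepsilon/8$. The tree is therefore an $\varepsilon$-KM certificate. By Lemma 4.1, the logarithm of the number of calls is $O(k^2T\log M)$. □

### 4.2 A function on a binary tree

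For the lower bound, we construct a function that forces an algorithm to traverse a binary tree of depth $D$. The leader is rewarded for sending a flow down the tree. Each node also has a switch, made of one variable from each player. Turning the switch on cancels the rewards in the subtree of that node, and the flow then withdraws. As a result, all approximately stationary points have norm $O(\sqrt D)$, while the smoothness constant does not grow with $D$. These two facts produce the exponent $\varepsilon^{-2}$.

Fix nondecreasing $C^\infty$ functions $s:R\to[0,1]$ and $\sigma:R\to[0,9]$ with the following properties:

- $s=0$ on $(-\infty,1]$ and $s=1$ on $[2,\infty)$;
- $\sigma'=1$ on $[-1,6]$ and $\sigma'=0$ outside $(-2,7)$.

Put $q(t)=s(t-2)$.

The nodes are the binary words $\rho$ of length at most $D$, where $D\ge1$. The root is $\emptyset$, the parent of $\rho$ is $\rho^-$, and its children are $\rho0$ and $\rho1$. The *subtree of $\rho$* consists of $\rho$ and its descendants. Each node has minimizing variables $a_\rho,d_\rho$ and a maximizing variable $c_\rho$. We use the conventions $a_{\emptyset^-}=5$ and $c_{\emptyset^-}=0$.

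Let $e_\rho=s(d_{\pi0})$ if $\rho=\pi1$, and $e_\rho=1$ otherwise. Define the *trigger* $\tau_\rho$ as the sum of the following terms:

- $s(c_{\rho^-})$;
- $s(a_\rho)$ if $\rho$ is a leaf, and $s(c_{\rho1})$ if it is not;
- $s(a_{\pi1})$, included only if $\rho=\pi0$.

Set $\Phi=\Phi_1-R\,\Phi_2$, where

$$\begin{aligned}\Phi_1&=\sum_\rho s(a_{\rho^-})\Big[9+s(c_\rho)\big(9-\sigma(d_\rho)\big)-s(d_\rho)\big(9-\sigma(c_\rho)\big)+\tau_\rho\,\sigma(c_\rho)\Big],\\ \Phi_2&=\sum_\rho q(a_{\rho^-})\,e_\rho\,\big(1-s(c_\rho)\big)\,\sigma(a_\rho).\end{aligned}\tag{4.2}$$

The terms with index $\rho$ involve at most eight variables, and each variable occurs in a bounded number of terms. The bracket is nonnegative. Hence $0\le\partial\Phi_1/\partial a_\rho\le C_0$ for an absolute constant $C_0$. We fix the constants

$$R=C_0+3,\qquad \theta=\frac1{16R},\qquad \delta=8\theta=\frac1{2R}.$$

Every term of $\Phi$ is nonincreasing in each $d$-variable and nondecreasing in each $c$-variable. Keeping only some of these contributions gives

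$$-\frac{\partial\Phi}{\partial d_\rho}\ge s(a_{\rho^-})\,s(c_\rho)\,\sigma'(d_\rho),\qquad \frac{\partial\Phi}{\partial c_\rho}\ge s(a_{\rho^-})\big(s(d_\rho)+\tau_\rho\big)\sigma'(c_\rho).\tag{4.3}$$

Traverse the tree depth first: enter $\rho$, traverse the subtree of $\rho0$ and then that of $\rho1$, and leave $\rho$. Number the resulting *events* $1,\dots,N$, where $N=2^{D+2}-2$. Assign $a_\rho$ to the event of entering $\rho$, and $d_\rho,c_\rho$ to the event of leaving it. Thus $d_\emptyset$ belongs to event $N$.

**Lemma 4.2** *Let $1\le j\le N$. On the set where all variables of events $j,\dots,N$ are less than 1, the function $\Phi$ does not depend on the variables of events $j+1,\dots,N$.*

*Proof* The functions $s$ and $q$ vanish below 1, so only occurrences inside $\sigma$ matter. For $\rho\ne\emptyset$, the factor $\sigma(a_\rho)$ is multiplied by $q(a_\pi)$ if $\rho=\pi0$, and by $s(d_{\pi0})$ if $\rho=\pi1$. In either case the variable in this multiplier belongs to the preceding event. The factor $\sigma(d_\rho)$ is multiplied by $s(c_\rho)$, from the same event. The factor $\sigma(c_\rho)$ is multiplied by $s(d_\rho)+\tau_\rho$, whose variables belong to the preceding event, the same event or later events. For an event after $j$, all these multipliers vanish. □

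Define the flow polytope

$$P=\{\alpha\ge0:\ \alpha_\emptyset\le5,\ \ \alpha_{\pi0}+\alpha_{\pi1}\le\alpha_\pi\text{ for every non-leaf }\pi\}.$$

In the next lemma, $c^t$ ranges over finitely many scenarios with positive weights summing to 1. The symbol $\mathbb E$ denotes the weighted average of a quantity evaluated at $(a,d,c^t)$.

**Lemma 4.3** *Put $g_\rho=-\mathbb E\,\partial\Phi/\partial a_\rho$. Suppose that $\alpha$ maximizes $\sum_\rho w_\rho\alpha_\rho$ over $P$ and that, for all $\rho$ and $t$,*

$$|a_\rho-\alpha_\rho|\le\tfrac12,\qquad |w_\rho-(g_\rho-1)|\le\theta,\tag{4.4}$$

$$\Big|\theta d_\rho+\mathbb E\frac{\partial\Phi}{\partial d_\rho}\Big|\le\theta,\qquad \Big|\theta c^t_\rho-\frac{\partial\Phi}{\partial c_\rho}(a,d,c^t)\Big|\le\theta.\tag{4.5}$$

*Then $d_\emptyset>6$.*

*Proof* By monotonicity and (4.5), all $d_\rho$ and $c^t_\rho$ are at least $-1$. The derivative with respect to one of these variables vanishes when that variable is at least 7. So (4.5) also gives

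$$0\le-\mathbb E\frac{\partial\Phi}{\partial d_\rho}\le\delta,\qquad 0\le\frac{\partial\Phi}{\partial c_\rho}(a,d,c^t)\le\delta.\tag{4.6}$$

Call $\rho$ *enabled* if $\rho=\emptyset$ or $\alpha_{\rho^-}\ge5/2$. The parent of an enabled node is enabled. If $\rho$ is enabled, then $s(a_{\rho^-})=1$. If it is not, then $a_{\rho^-}<3$, so $q(a_{\rho^-})=q'(a_{\rho^-})=0$.

*Step 1: each enabled switch has two states.* Call an enabled node *on* if $s(c^t_\rho)=1$ for every $t$, and *off* otherwise.

If $\rho$ is on, then (4.3) and (4.6) give $\sigma'(d_\rho)\le\delta$. Hence $d_\rho>6$.

If $\rho$ is off, some scenario has $c^t_\rho\in[-1,2)$. In that scenario, (4.3) and (4.6) give $s(d_\rho)+\tau_\rho\le\delta$. Thus $d_\rho\in[-1,2)$, and the same inequalities give $\mathbb E\,s(c_\rho)\le\delta$. In summary,

$$\rho\text{ off}\ \Longrightarrow\ s(d_\rho)\le\delta,\quad \mathbb E\,s(c_\rho)\le\delta,\quad \tau_\rho\le\delta\text{ in some scenario}.\tag{4.7}$$

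It remains to prove that the root is on.

*Step 2: two rules for the flow.* Put $m_\rho=e_\rho\,\mathbb E(1-s(c_\rho))$. By (4.4), we have $\sigma'(a_\rho)=1$. Differentiating (4.2) therefore gives

$$Rq(a_{\rho^-})m_\rho-C_0\ \le\ g_\rho\ \le\ Rq(a_{\rho^-})m_\rho+9Rq'(a_\rho)(m_{\rho0}+m_{\rho1}),\tag{4.8}$$

where the last term is absent at a leaf. The optimality of $\alpha$ has two consequences.

- **(F1)** If $g\le1/2$ throughout the subtree of $\rho$, then $\alpha_\rho=0$. Indeed, $w<0$ there, and setting the flow to zero on a subtree preserves feasibility.
- **(F2)** Suppose that $\rho$ is off, $e_\rho=1$, and either $\rho=\emptyset$, or its parent has flow 5 and its sibling has flow 0. Then $\alpha_\rho=5$. Indeed, $g_\rho\ge R(1-\delta)-C_0=5/2$, so $w_\rho>0$, and a smaller $\alpha_\rho$ could be increased.

*Step 3: a node that is on carries no flow.* Let $\rho$ be on. An enabled child of $\rho$ has trigger at least $s(c_\rho^t)=1$ in every scenario, so it is on by (4.7). By induction, all enabled nodes in the subtree of $\rho$ are on, and they have $m=0$. For every other node of the subtree, $q$ and $q'$ vanish at the $a$-variable of its parent. Hence (4.8) gives $g\le0$ throughout the subtree, and $\alpha_\rho=0$ by (F1).

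*Step 4: descent to a leaf.* Suppose that the root is off. By (F2), it has flow 5. We show that every off node $\pi$ with flow 5 has an off child with flow 5. This is impossible in a finite tree.

The node $\pi$ is not a leaf, since otherwise $\tau_\pi\ge s(a_\pi)=1$ in every scenario, contrary to (4.7). Both children of $\pi$ are enabled. The child $\pi1$ is off, since otherwise $\tau_\pi\ge s(c^t_{\pi1})=1$ in every scenario.

If $\pi0$ is on, then $\alpha_{\pi0}=0$ by Step 3, and $e_{\pi1}=1$ by Step 1. So $\alpha_{\pi1}=5$ by (F2).

If $\pi0$ is off, then (4.7) gives $s(a_{\pi1})\le\delta$ and $e_{\pi1}\le\delta$. The first inequality implies $\alpha_{\pi1}<5/2$, so no proper descendant of $\pi1$ is enabled. By (4.8), we have $g\le0$ at these descendants and $g_{\pi1}\le R\delta=1/2$. Thus $\alpha_{\pi1}=0$ by (F1), and $\alpha_{\pi0}=5$ by (F2).

This contradiction shows that the root is on. □

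### 4.3 The lower bound

**Theorem 4.2** *There are absolute constants $c,\varepsilon_*>0$ such that, for each $0<\varepsilon\le\varepsilon_*$, the following holds for some $m=O(\varepsilon^{-6})$. Let $X_1$ be the ball of radius $1/4$ about the origin of $R^{2m}$. Let $X_2\subset R^m$ be compact and convex with $\frac14B\subset X_2\subset\frac12B$.*

*For every randomized algorithm that makes at most $\exp(c\varepsilon^{-2})$ oracle calls, there is a normalized problem $\min_{x\in X_1}\max_{z\in X_2}H(x,z)$ on which it finds an $\varepsilon$-KM certificate with probability at most $1/10$. The bounds on $\nabla H$ hold on $X_1\times B$, and queries may be made anywhere in this larger set.*

*Proof* We choose absolute constants in the order $C_1,K,C_2,\kappa,c_0$, and put

$$r=C_2\sqrt D,\qquad \mu=c_0/D.$$

Until Step 4, we work on the sets $4rX_1$, $4rX_2$ and $4rB$.

Assign a unit vector of $R^m$ to each event: $u_\rho$ to entering $\rho$, and $v_\rho$ to leaving it. Let $U$ and $V$ be the matrices with these columns. Call the family *incoherent* if the vectors of any two distinct events have inner product at most $\mu$ in absolute value. For $x=(x',x'')\in R^m\times R^m$, define

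$$W(x,z)=\widetilde\Phi(x,z)+E(x')+\frac\theta2|x''|^2-\frac\theta2|z|^2,$$

where

$$\widetilde\Phi(x,z)=\Phi(U^\top x',V^\top x'',V^\top z),\qquad E(x')=\min_{\alpha\in P}\Big\{\frac K2|x'-U\alpha|^2+\sum_\rho\alpha_\rho\Big\}.\tag{4.9}$$

The function $E$ is the Moreau envelope of a polyhedral convex function. Its gradient is $K(x'-U\alpha)$ for any minimizer $\alpha$, and this gradient is $K$-Lipschitz. In Steps 1 and 2, the family is assumed to be incoherent.

*Step 1: smoothness.* Let $|x'|\le r$. If a set $S$ of at most $1/\mu$ nodes satisfies $\langle u_\rho,x'\rangle\ge1$ for all $\rho\in S$, then

$$|S|\le\Big\langle\sum_{\rho\in S}u_\rho,x'\Big\rangle\le\sqrt{2|S|}\,|x'|.$$

Take $c_0$ so small that $32r^2+8\le1/\mu$. It follows that at most $2|x'|^2$ nodes have $a_\rho\ge1$.

The terms of (4.2) with $a_{\rho^-}<1$ vanish nearby. So $\Phi$ depends locally on at most $32|x'|^2+8$ variables. Within each of the three blocks, the corresponding unit vectors have a Gram matrix of norm at most 2. Also, the Hessian of $\Phi$ has bounded entries and a bounded number of nonzero entries in each row. Hence there is a constant $C_1$, depending only on $s$ and $\sigma$, such that

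$$\|\nabla^2\widetilde\Phi\|\le C_1,\quad |\nabla\widetilde\Phi|\le C_1(1+|x'|),\quad \|\nabla\Phi\|_\infty\le C_1,\quad \|\nabla\Phi\|_1\le C_1(1+|x'|^2).\tag{4.10}$$

These bounds hold for all $x''$ and $z$. Set $K=4C_1+4$.

Each $\alpha\in P$ satisfies $\|\alpha\|_1\le5(D+1)$ and $|\alpha|^2\le25(D+1)$. For small $c_0$, this gives

$$|U\alpha|\le10\sqrt D,\qquad |\langle u_\rho,U\alpha\rangle-\alpha_\rho|\le\frac1{4K}.\tag{4.11}$$

Thus, for $|x|\le r$ and $|z|\le4r$, the gradient of $W$ has norm $O(r)$ and Lipschitz constant $O(1)$.

*Step 2: every certificate reveals the last vector.* Suppose that $x$, $z_t$ and $\nu_t$ satisfy (2.2) for $W$, with tolerance $\kappa r\le\sqrt D$. Let $\alpha$ be a minimizer in (4.9). Test the leader's gap with $(0,x'')$ and $(x',0)$, and test each scenario's gap with $0$. By (4.10) and (4.11),

$$K|x'|^2-10K\sqrt D\,|x'|-C_1(1+|x'|)|x'|\le\sqrt D,$$

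$$\theta|\zeta|^2-C_1(1+|x'|)|\zeta|\le\sqrt D\qquad\text{for }\zeta=x''\text{ and }\zeta=z_t.$$

Since $K\ge2C_1$, the norms of $x$ and all $z_t$ are $O(\sqrt D)$, with a constant independent of $C_2$. Choose $C_2$ so that these norms are at most $r/2$, and put $\kappa=\min\{1/C_2,\theta/4\}$.

The balls of radius $r/2$ about $x$ and $z_t$ are feasible. The gap conditions therefore imply

$$|\mathbb E\,\nabla_xW|\le2\kappa\le\theta/2,\qquad |\nabla_zW(x,z_t)|\le\theta/2.$$

Take inner products of the three gradient blocks with $u_\rho$, $v_\rho$ and $v_\rho$, respectively. The cross terms arising from $\nabla\Phi$ contribute at most $\mu C_1(1+r^2)$, which is at most $\theta/2$ for small $c_0$. With $a=U^\top x'$, $d=V^\top x''$ and $c^t=V^\top z_t$, we obtain (4.5) and

$$\big|K\langle u_\rho,x'-U\alpha\rangle-g_\rho\big|\le\theta.$$

By first-order optimality in (4.9), $\alpha$ maximizes over $P$ the linear function with coefficients $w_\rho=K\langle u_\rho,x'-U\alpha\rangle-1$. Moreover, (4.10) and (4.11) give

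$$|a_\rho-\alpha_\rho|\le\frac{C_1+\theta}K+\frac1{4K}\le\frac12.$$

So (4.4) holds, and Lemma 4.3 yields

$$\langle v_\emptyset,x''\rangle>6.\tag{4.12}$$

*Step 3: a query reveals at most one new vector.* Draw the $N$ unit vectors independently and uniformly. Let $W_j$ be defined like $W$, with the vectors of all events after $j$ replaced by zero. Call a point *$j$-blind* if each of its blocks $x',x'',z$ has inner product less than $1/(3K)$ in absolute value with every vector of events $j,\dots,N$.

For an incoherent family, $W=W_j$ near every $j$-blind point. For $\widetilde\Phi$, this follows from Lemma 4.2. For $E$, consider a node $\rho$ entered after event $j$. By (4.11), the derivative of the objective in (4.9) with respect to $\alpha_\rho$ satisfies

$$1-K\langle u_\rho,x'\rangle+K\langle u_\rho,U\alpha\rangle\ge1-\tfrac13-\tfrac14>0$$

throughout $P$. The set of such nodes is closed under taking descendants, so their flows can be set to zero together. These flows therefore vanish at every minimizer. They also vanish in the definition of $W_j$, and the two minima agree.

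Consider an algorithm that makes $N-1$ calls, and treat its output $x$ as an $N$th query at $(x,0)$. Run it first with the $j$th call answered by $W_j$. In this auxiliary run, the $j$th query is independent of the vectors of events $j,\dots,N$. By Lemma 2.2, the family is incoherent and the $j$th query is $j$-blind for every $j$, except with probability at most

$$2N^2e^{-m\mu^2/2}+6N^2e^{-m/(288K^2r^2)}.$$

This is at most $1/10$ when $m$ is a sufficiently large constant multiple of $D^3$.

Outside the exceptional event, induction on $j$ shows that the auxiliary run coincides with the run on $W$. Its output then violates (4.12). By averaging, there is an incoherent family for which the algorithm fails with probability at least $9/10$.

*Step 4: scaling.* By Step 1, there is an absolute constant $C_3$ such that

$$H(x,z)=\frac{W(4rx,4rz)}{C_3r^2}$$

satisfies the bounds of Definition 2.1 on $X_1\times B$. An $\varepsilon$-KM certificate for $H$ gives one for $W$ with tolerance $C_3r^2\varepsilon$. This is at most $\kappa r$ for

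$$D=\big\lfloor(\kappa/(C_2C_3\varepsilon))^2\big\rfloor.$$

For small $\varepsilon$, we have $D\ge1$, $N-1\ge\exp(c\varepsilon^{-2})$ and $m=O(\varepsilon^{-6})$. □

### 4.4 The complexity of KM-stationarity

Let $Q_k(\varepsilon)$ be the least worst-case number of calls with which a randomized algorithm finds an $\varepsilon$-KM certificate with probability at least $2/3$. The worst case is over all normalized $k$-level problems with alternating levels $\min,\max,\dots$, in all dimensions. Define $Q^{\rm sv}_L(\varepsilon)$ in the same way for solving (3.3) under Hypotheses 1 and 2, with $n$, $m$ and $l$ unrestricted.

**Theorem 4.3** *There are absolute constants $c,C>0$ such that, for all sufficiently small $\varepsilon$, the following assertions hold.*

(i) *For every $k\ge2$,*
$$c\varepsilon^{-2}\le\log Q_k(\varepsilon)\le Ck^4\varepsilon^{-2}\log(k/\varepsilon).$$

(ii) *For every $L\ge2$, with a constant $C'_L$ depending only on $L$,*
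$$c\varepsilon^{-2}\le\log Q^{\rm sv}_L(\varepsilon)\le C'_L\varepsilon^{-2}\log(1/\varepsilon).$$

*Both upper bounds are achieved by deterministic algorithms.*

*Proof* Part (i) follows from Theorems 4.1 and 4.2. For the lower bound with $k>2$, take $X_3,\dots,X_k$ to be single points. The upper bound in (ii) follows from Proposition 3.1 and Theorem 4.1.

For the lower bound in (ii), choose a maximal $\frac12$-separated subset of the unit sphere of $R^m$. It has $l\le5^m$ points, and every unit vector has inner product at least $7/8$ with one of them. Multiply these points by $1/2$ to obtain $b_1,\dots,b_l$. Then $X_2=\operatorname{co}\{b_1,\dots,b_l\}$ lies between $\frac14B$ and $\frac12B$. With $X_1$ and $H$ from Theorem 4.2, set

$$X=X_1,\qquad F=H,\qquad f_j(x,z)=\tfrac12|z-b_j|^2.$$

Hypotheses 1 and 2 hold with $L=2$, and the $f_j$ carry no information about $H$. In (3.3), we have $z_t=\sum_j(y_t)_jb_j$ and $p_t=-\nabla_zF(x,z_t)$. Therefore

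$$\max_j\langle\nabla_zf_j(x,z_t),p_t\rangle=\max_{u\in X_2}\langle\nabla_zF(x,z_t),u-z_t\rangle.$$

Since $\nabla^2_{xz}f_j=0$, every solution of (3.3) yields an $\varepsilon$-KM certificate for $H$ on $X_1\times X_2$. Theorem 4.2 applies. □

## 5 Lower-level problems without strong convexity

We now drop Hypotheses 1 and 2. Let $X$ and $Z$ be nonempty compact convex sets of diameter at most 1. Let $F$ and $f$ be $C^1$. Assume that $\nabla F$ and the Jacobian of $f$ are bounded by $L$ and are $L$-Lipschitz on $X\times Z$, in Euclidean operator norms. The oracle returns these first derivatives.

For convex $f_j(x,\cdot)$, penalizing the value function constraint of [2] gives the three-level problem

$$\min_{x\in X}\ \max_{(y,z)\in\Delta\times Z}\ \min_{w\in Z}\ \ F(x,z)-\lambda\big(f_y(x,z)-f_y(x,w)\big).\tag{5.1}$$

Its certificates contain the two nested convex combinations found in [2].

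**Theorem 5.1** *Under the assumptions of this section, let each $f_j(x,\cdot)$ be convex. Let $0<\varepsilon\le1/2$ and $\lambda=(L+1)/\varepsilon$. There is a deterministic algorithm that uses at most $\exp(C''_L\varepsilon^{-4}\log(1/\varepsilon))$ calls, where $C''_L$ depends only on $L$. It finds $x\in X$, $y_t\in\Delta$, $z_t,w_{ts}\in Z$ and probability vectors $(\nu_t)_t$, $(\eta_{ts})_s$ such that*

$$\begin{cases}\Big\langle\sum_t\nu_t\Big[\nabla_xF(x,z_t)-\lambda\Big(\nabla_xf_{y_t}(x,z_t)-\sum_s\eta_{ts}\nabla_xf_{y_t}(x,w_{ts})\Big)\Big],\,x-x'\Big\rangle\le\varepsilon,\\[4pt] \big\langle\nabla_zF(x,z_t)-\lambda\nabla_zf_{y_t}(x,z_t),\,z'-z_t\big\rangle\le\varepsilon,\\[4pt] \lambda\big\langle\nabla_zf_{y_t}(x,w_{ts}),\,w_{ts}-z'\big\rangle\le\varepsilon,\\[4pt] \lambda\big\langle f(x,z_t)-\sum_s\eta_{ts}f(x,w_{ts}),\,y_t-y'\big\rangle\le\varepsilon\end{cases}\tag{5.2}$$

*for all $t,s$ and all $x'\in X$, $y'\in\Delta$, $z'\in Z$. Moreover, $z_t$ and $w_{ts}$ minimize $f_{y_t}(x,\cdot)$ over $Z$ within $\varepsilon$ in value.*

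*Proof* Give $\Delta\times Z$ half the Euclidean norm, and divide the objective of (5.1) by a sufficiently large absolute multiple of $\lambda L$. The result is a normalized three-level problem. Apply Theorem 4.1 with the corresponding tolerance, which is of order $\varepsilon/(\lambda L)$. This gives (5.2) within the stated number of calls.

The second line of (5.2) implies

$$\langle\nabla_zf_{y_t}(x,z_t),z_t-z'\rangle\le\frac{L+\varepsilon}\lambda\le\varepsilon.$$

The third line gives the same bound at $w_{ts}$. Convexity now proves the last assertion. □

**Remark 5.1** (i) The first three lines of (5.2) are approximate forms of the three equations in [2, (4.26)], and the last corresponds to [2, (4.7)]. Here the constraints appear through variational inequalities, and the weights lie in the simplex and vary with the scenario. We do not claim that the power $\varepsilon^{-4}$ is optimal.

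(ii) Without convexity, a point $z\in Z$ is weakly efficient exactly when the nonnegative quantity $\max_{w\in Z}\min_{y\in\Delta}\big(f_y(x,z)-f_y(x,w)\big)$ is zero. Penalizing this quantity gives the objective of (5.1) in the order $\min_x\max_z\min_w\max_y$. Theorem 4.1 with $k=4$ finds an $\varepsilon$-KM certificate for that problem within a bound of the same form. In this case the responses in the certificate need not be nearly efficient.

## 6 Conclusions

Under Hypotheses 1 and 2, the KM-type conditions of a pessimistic semivectorial bilevel program can be satisfied within $\varepsilon$ with a number of oracle calls independent of the numbers of variables and objectives. In the worst case over all dimensions, the logarithm of that number is of order $\varepsilon^{-2}$, up to a factor $\log(1/\varepsilon)$. The same holds for normalized minimax problems with any fixed number $k\ge2$ of alternating levels. These certificates are first-order conditions, and they do not assert that the scenarios are globally worst for the leader.

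Two questions remain. One is whether the logarithmic factor is needed. The other is how the bounds change when the follower's feasible set depends on the leader's decision.
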